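# Gradient-Only Learning to Optimize without the Proximal Operator: Tight Bounds for Unseen Separable Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to optimize (L2O) models for convex problems $f+r$ are usually handed the proximal operator of $r$, even in out-of-distribution (OOD) tests. We determine the cost of learning an unseen coordinate-separable $r$ at test time. Let $f$ be $L$-smooth and $r$ be $G$-Lipschitz, and let the initial point be within distance $R$ and objective gap $\Delta$ of a minimizer. For $2\varepsilon\le\Delta\le GR\le LR^2$, the number of evaluations of $r$ needed to reach accuracy $\varepsilon$ in high dimension is
$$
\Theta\!\left(\frac{B}{\ln(1+B/b)}\right),\qquad B=\ln\frac{GR}{\varepsilon},\quad b=\ln\frac{\Delta}{\varepsilon}.
$$
The lower bound holds for randomized models that know $f$ and receive values, subdifferentials and exact proximal steps of $r$. In particular, merely halving the gap costs $\Theta(B/\ln B)$ evaluations. The upper bound is attained by a coordinate-wise model that reads only gradients and subgradients and keeps the optimal $O(\sqrt{LR^2/\varepsilon})$ gradient count.

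## 1. Introduction

Learning to optimize replaces parts of an iterative solver by trained maps. Sparse regression is one of its oldest applications [7]. The objective there is the sum of a smooth loss $f$ and a regularizer $r$ that acts on each coordinate separately.

Liu et al. [12] derived a structured model for such objectives, Math-L2O, which ends each iteration with a proximal step in a learned diagonal metric. Song et al. [17] studied its OOD behavior. They assume that training reproduces (proximal) gradient descent in distribution (InD), which gives an $O(1/K)$ rate, and their OOD bounds add a trajectory-dependent term. They then propose GO-Math-L2O, whose networks see only gradients and subgradients.

That model still needs the proximal operator of the test regularizer. In the translation experiments of [17], this operator is supplied as a formula that contains the translation. The analysis also sets aside the purely non-smooth case, and the comparison of history models with subgradients, on the ground that $r$ is easy to solve. This leaves two questions. Can a gradient-only model do without the proximal operator? And how cheap can an unseen $r$ be, even with that operator?

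Earlier results give partial answers. FISTA [3] makes $O(\sqrt{LR^2/\varepsilon})$ proximal calls. Simulating them by bisection, with the inexact analysis of Schmidt et al. [16], adds a logarithmic factor. Lan's gradient sliding [11] needs no separability, but uses $O(\sqrt{LR^2/\varepsilon}+G^2R^2/\varepsilon^2)$ subgradients; see [9] for other separations of oracle costs. Hochbaum and Shanthikumar [8] minimize separable functions over polyhedra using grids whose size depends on the dimension and on subdeterminants. Dong et al. [6] minimize decomposable functions with a nearly linear total number of single-term queries, made sequentially. On the lower-bound side, bisection gives $\Omega(\ln(\Delta/\varepsilon))$ subgradient calls [14], but its hard instance is solved by one proximal call.

We answer both questions up to constant factors. Our contributions are as follows.

1. We construct a fixed smooth $f$ and a random separable $r$ on which every model needs $\Omega(B/\ln(1+B/b))$ evaluations of $r$. Proximal steps, knowledge of $f$ and training on the test distribution are all allowed.
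2. We construct a coordinate-wise, gradient-only model that matches this bound in every dimension without the proximal operator of $r$. To our knowledge, the earlier dimension-free guarantees were all polynomial in $1/\varepsilon$.
3. We deduce that deterministic gradient-only models have optimal iteration count $\Theta(\sqrt{LR^2/\varepsilon}+\ln(GR/\varepsilon))$ on this class. Removing the proximal operator therefore costs only an additive logarithm.

Several tools come from elsewhere. The lower bound uses pointer chasing [15] and Massey's secret sharing from linear codes [13]. The upper bound uses the accelerated step of [2, 18], and a stretched surrogate in the spirit of iterative refinement [1]. Its refresh schedule is the ruler sequence familiar from Gray codes [10]. The new steps are the embedding of pointer chasing in a separable convex function, and the proof that a constant number of probes per phase keeps the surrogate accurate in any dimension.

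Sec. 2 defines the problem. Sec. 3 builds the hard regularizer, and Sec. 4 derives the lower bound. Sec. 5 gives the matching model, Sec. 6 compares it with baselines, and Sec. 7 concludes. All proofs are in Sec. 8.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $F=f+r$, and $F^*=\min F$. For a scalar function $\varphi$ and $\nu>0$, $\operatorname{prox}_{\nu\varphi}(t)$ is the minimizer of $\nu\varphi(\cdot)+\frac12(\cdot-t)^2$. A power of $M$ may have any integer exponent.

## 2. Definitions

### 2.1. Optimizee

Translate coordinates so that the initial point is $0$. The class $\mathcal P(L,G,R,\Delta)$ consists of pairs $(f,r)$ on $\mathbb R^n$ such that:

- $f$ is convex and $\nabla f$ is $L$-Lipschitz;
- $r(x)=\sum_i r_i(x_i)$ is convex and $G$-Lipschitz;
- $F$ has a minimizer $x^*$ with $\|x^*\|\le R$, and $F(0)-F^*\le\Delta$.

A point $x$ is an *$\varepsilon$-solution* if $F(x)-F^*\le\varepsilon$. All parameters are positive and known to the model. We assume $2\varepsilon\le\min\{\Delta,GR\}$ and write
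$$
B=\ln(GR/\varepsilon),\qquad b=\ln(\Delta/\varepsilon).
$$

### 2.2. Optimizer

A model makes adaptive calls and then outputs a point. There are three kinds of call.

- A *gradient call* at $x$ returns $\nabla f(x)$.
- A *subgradient call* at $x$ returns $(g_i(x_i))_{i\le n}$, where $g_i(t)\in\partial r_i(t)$ is an arbitrary fixed selection.
- A *strong call* at $x$ with steps $\nu\in(0,\infty)^n$ returns $r_i(x_i)$, the interval $\partial r_i(x_i)$ and $\operatorname{prox}_{\nu_ir_i}(x_i)$, for every $i$.

One iteration of the diagonal models implemented in [12, 17] uses at most two strong calls.

A model is *gradient-only* if its displacements from the initial point depend only on the answers to gradient and subgradient calls. It is *coordinate-wise* if coordinate $i$ uses only the $i$-th entries of those answers.

### 2.3. InD and OOD Problems

A model may be trained on any InD data. Our upper bound holds for every test problem in $\mathcal P(L,G,R,\Delta)$. It thus covers all shifts of the initial point, the loss and the regularizer that stay in this class, including both triggers of [17].

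In the lower bound only $r$ varies, and its distribution is known to the model. No choice of training data can avoid that bound.

## 3. Hidden Features and Paths

This section constructs a separable function that stores a chain of pointers. Here and in Sec. 4, assume $\Delta\le GR\le LR^2$ and that $B$ exceeds a large absolute constant.

Set $m=4B/b$ and $\gamma=1/40$. Let $M$ be the least power of two with $M\ge1+160m$, and set $\eta=2/(M-1)$. Let $J$ be the largest power of two with $J\le B/(16\ln M)$. Since $M\le1300B/b$ and $b\ge\ln2$, the number $J$ tends to infinity with $B$, uniformly in $b$.

There are $J$ *stages*. Stage $j\in\{1,\dots,J\}$ has weight $\sigma_j^2=(1+1/m)^{J-j}$, and $W=\sum_j\sigma_j^2$. Since $J/m\le b/4$,
$$
2\eta m\le\gamma,\qquad \sum_{i>j}\sigma_i^2=m(\sigma_j^2-1),\qquad 1\le W\le\min\{m(e^{b/4}-1),\,Be^{B/4}\}. \tag{1}
$$
Put $k=\log_2(JM^{2J-2})$ and $s=Jk$. Each stage has its own $n_0=40sM^{2J-2}$ coordinates.

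### 3.1. Hidden Feature

Let $i$ be a coordinate of stage $j$. Its breakpoints are
$$
t_{j,l}=\eta\sigma_jM^l/\sqrt{n_0},\qquad l=0,\dots,J.
$$
For $l<J$, the interval $[t_{j,l},t_{j,l+1}]$ is its *cell* of level $l$. This cell has half-width $h_{j,l}=t_{j,l}/\eta$ and stores one bit. Define $r_i$ on the cell from the parabola $t^2/2$:

- for bit $0$, $r_i$ is the chord of the parabola;
- for bit $1$, $r_i$ is the maximum of the tangents at the two endpoints.

To the left of the cells, set $r_i(t)=\frac12\max\{t,0\}^2$. To the right, use the tangent at $t_{j,J}$.

**Lemma 1.** *For any bits, $r$ is convex and nonnegative, $r(0)=0$, and $r$ is $G_0$-Lipschitz with $G_0=\eta M^J\sqrt W$. The answer to a strong call depends on at most three cells in each coordinate. These cells are determined by the arguments of the call.*

*Proof.* See Sec. 8.2. ∎

We say that the call *reads* these cells.

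### 3.2. Path

For each level $l<J$, cut the coordinates of a stage into $M^{2l}$ consecutive blocks of equal size. A *node* of the stage is a pair $(l,S)$, where $S$ is a block of level $l$. The node owns the level-$l$ cells of the coordinates in $S$. In stage $j$,
$$
|S|\ge40s,\qquad |S|\,h_{j,l}^2=\sigma_j^2. \tag{2}
$$

An *address* consists of a level $l$ and a block of level $J-1$. It selects the node of level $l$ that contains this block. We identify the $2^k$ addresses with $\mathbb F_2^k$. A uniform address selects $(l,S)$ with probability $|S|/(Jn_0)$.

For each value of $N=|S|/2$, fix a linear code in $\mathbb F_2^s\times\mathbb F_2^N$. Call the two parts of a codeword its *secret* and its *body*. Sec. 8.1 provides codes with two properties.

- **(C1)** The bodies of distinct codewords differ in at least $N/20$ positions.
- **(C2)** For a uniform codeword, the secret and any at most $N/20$ body bits are jointly uniform.

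Each node draws an independent uniform codeword. Its $2N$ cells store the body followed by the complement of the body. This defines the random regularizer $r$.

Split the secret of a codeword $c$ into $J$ keys, $\mathrm{key}_1(c),\dots,\mathrm{key}_J(c)\in\mathbb F_2^k$. For $j=1,\dots,J$, let $v_j$ be the node of stage $j$ selected by
$$
\pi_j=\sum_{i<j}\mathrm{key}_j(c_i),
$$
and let $c_j$ be the codeword of $v_j$. The *path* of $r$ is $\omega=(c_1,\dots,c_J)$. Let $\Omega$ be the finite set of possible paths.

A path defines three nonnegative vectors $a,p,q$. If $v_j=(l,S)$ stores the bit $\beta_i$ in coordinate $i\in S$, set
$$
a_i=t_{j,l},\qquad p_i=\beta_ih_{j,l},\qquad q_i=(1-\beta_i)h_{j,l}.
$$
All other entries are zero. Define
$$
x^\omega=a+p,\qquad \phi_\omega=-\tfrac12\|a\|^2-\langle a,p\rangle,\qquad
\ell_\omega(x)=-\phi_\omega+\langle a+q,\,x-x^\omega\rangle .
$$
We add one more index, $\circ$, with $x^\circ=0$ and $\phi_\circ=\gamma e^{b/4}$.

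**Lemma 2.** *If $r$ has path $\omega$, then $r\ge\ell_\omega$, with equality at $x^\omega$. Moreover,*
$$
\phi_{\omega'}+\ell_\omega(x^{\omega'})\ge\gamma\qquad\text{for all }\omega'\in\Omega\cup\{\circ\},\ \omega'\ne\omega .
$$

*Proof.* See Sec. 8.3. ∎

The first stage at which two paths disagree creates a gain that outweighs the losses from all later stages. This is why a convex problem can hold a long chain while its initial gap stays small.

## 4. OOD Generalization Lower Bound

### 4.1. The Smooth Part

Set $L_0=5G_0^2/\gamma$, $R_0=2\sqrt W$ and $\varepsilon_0=4\gamma/5$. Define
$$
f(x)=\min_{\lambda}\Big\{\sum_{\omega}\lambda_\omega\phi_\omega+\frac{L_0}{2}\Big\|x-\sum_\omega\lambda_\omega x^\omega\Big\|^2\Big\}, \tag{3}
$$
where $\lambda$ ranges over probability vectors on $\Omega\cup\{\circ\}$. Let $\lambda(x)$ be the lexicographically first minimizer. Neither $f$ nor $\lambda(\cdot)$ depends on the random codewords.

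**Lemma 3.** *Every realization $(f,r)$ belongs to $\mathcal P(L_0,G_0,R_0,e^b\varepsilon_0)$. If $r$ has path $\omega$, every $\varepsilon_0$-solution $x$ satisfies $\lambda_\omega(x)\ge1/10$.*

*Proof.* See Sec. 8.4. ∎

A successful output therefore determines a list of at most ten paths that contains the true one.

### 4.2. Per-Call Gain

A node $(l,S)$ is *open* once more than $|S|/40$ of its cells have been read, and *closed* until then. We help the model by disclosing the whole codeword of each node when it opens. The *depth* is the largest $j\ge0$ such that $v_1,\dots,v_j$ are all open.

**Lemma 4.** *For any deterministic model, each of the first $\lfloor J/240\rfloor$ strong calls increases the depth by at most $2$ in expectation. Whenever the depth is less than $J$, each fixed path has conditional probability at most $2^{-s}$, given everything disclosed.*

*Proof.* See Sec. 8.5. ∎

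### 4.3. Multi-Call Lower Bound

**Theorem 1.** *There is an absolute constant $B_0$ with the following property. Let $2\varepsilon\le\Delta\le GR\le LR^2$, $B\ge B_0$ and $n\ge GR/\varepsilon$. Then there are a fixed $f$ and a finitely supported distribution of $r$ such that $(f,r)\in\mathcal P(L,G,R,\Delta)$ always, and every randomized model that makes at most*
$$
10^{-5}\,\frac{B}{\ln(1+B/b)}
$$
*strong calls outputs an $\varepsilon$-solution with probability at most $1/100$. The model may know both $f$ and the distribution.*

*Proof.* See Sec. 8.6. ∎

In this example $r$ alone is minimized at the known point $0$, and $f$ is completely known. Only their sum is hard. Taking $\Delta=2\varepsilon$ shows that no fixed number of proximal iterations can guarantee to halve the gap, whatever the architecture or the amount of training.

## 5. A Gradient-Only Model without the Proximal Operator

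We now match Theorem 1 using subgradient calls. In this section $M\ge4$ is any power of two, $\theta=1/(3M)$, and $X=[-R,R]^n$. Arguments of $g_i$ are clipped to $[-R,R]$, so each $g_i$ is nondecreasing on $\mathbb R$.

### 5.1. Subgradient History

Two calls give $G_i=g_i(R)-g_i(-R)$ for all $i$, and $\sum_iG_i^2\le4G^2$. If $G_i=0$, the slope of $r_i$ on $[-R,R]$ is constant and known. Such a coordinate uses that slope in its surrogate and is omitted from the bookkeeping below.

Every other coordinate keeps a set of *active radii*, namely the powers of $M$ in $[\delta_i,H_i]$.

- The top radius $H_i$ is fixed. It is the least power of $M$ that is at least $4G_iR^2/\varepsilon$.
- The bottom radius $\delta_i$ changes over time. Initially it is the largest power of $M$ that is at most $\min\{H_i,\ G_i\Delta/(16G^2)\}$.

Let $x\in X$ be the current center. To *probe* radius $h$ is to set $c_{i,h}=x_i$ and record the two slopes $g_i(c_{i,h}\pm h)$. Two calls probe one radius in every coordinate at once. A radius is *fresh* if $|c_{i,h}-x_i|\le h/2$.

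The surrogate at $x$ is $u(w)=\sum_iu_i(w_i)$, where $u_i$ is continuous and piecewise linear with $u_i(x_i)=0$. For $t>0$, its slope at $x_i\pm t$ is $g_i(c_{i,h}\pm h)$, where $h$ is the least active radius with $h\ge2\theta t$. If there is no such radius, the slope is $g_i(\pm R)$.

For the analysis, we measure the unexplored region around $x$ by
$$
U=\sum_i\delta_i\big[g_i(x_i+2\delta_i)-g_i(x_i-2\delta_i)\big].
$$

**Lemma 5.** *If all active radii are fresh, then $u$ is convex, and for all $w\in X$ and $0\le\tau\le\theta$,*
$$
r(x+\tau(w-x))-r(x)\le\tau u(w), \tag{4}
$$
$$
u(w)\le r(w)-r(x)+\frac{U}{2\theta}+\frac{\varepsilon\|w-x\|^2}{48R^2}. \tag{5}
$$

*Proof.* See Sec. 8.7. ∎

Probing every radius after every move would be too expensive. Instead, each coordinate keeps an odometer $o_i$, initially $0$. The *marks* of a radius $h$ are the odd multiples of $h/4$. When the center moves from $x$ to $x^+$, put $\xi_i=|x_i^+-x_i|$ and $\rho_i=\max\{\xi_i,\delta_i\}$, and *refresh* at $x^+$ as follows.

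1. Replace $\delta_i$ by the largest power of $M$ that is at most $\min\{H_i,\rho_i/4\}$.
2. Probe every active radius $h\le4\rho_i$.
3. Probe every larger active radius that has a mark in $(o_i,o_i+\xi_i]$. Then add $\xi_i$ to $o_i$.

**Lemma 6.** *Suppose all active radii are probed initially. Then each refresh uses at most eight subgradient calls and leaves all active radii fresh. If $x$ and $2x^+-x$ lie in $X$, the new value of $U$ satisfies*
$$
U^+\le\frac U4+\frac D2,\qquad D=r(x)+r(2x^+-x)-2r(x^+). \tag{6}
$$

*Proof.* See Sec. 8.8. ∎

A move thus creates only as much uncertainty as the second difference of $r$ along it. The model below moves half as far as (4) permits, and the resulting slack pays for $D$.

### 5.2. Model and Convergence

Set $x=z=0$ and $A=R^2/\Delta$, and probe all active radii. While $A<2R^2/\varepsilon$, perform the following *phase*.

1. Build the surrogate $u$ at $x$. Set
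$$
A^+=\frac{A}{1-\theta/2},\qquad N=\Big\lceil(A^+-A)\sqrt{L/A}\,\Big\rceil,\qquad \alpha=\frac{A^+-A}{N},\qquad A_k=A+k\alpha .
$$
2. Starting from $x^{(0)}=x$ and $z^{(0)}=z$, compute for $k=1,\dots,N$:
$$
\begin{aligned}
y^{(k)}&=(A_{k-1}x^{(k-1)}+\alpha z^{(k-1)})/A_k,\\
z^{(k)}&=\arg\min_{w\in X}\big\{\alpha\langle\nabla f(y^{(k)}),w\rangle+\alpha u(w)+\tfrac12\|w-z^{(k-1)}\|^2\big\},\\
x^{(k)}&=(A_{k-1}x^{(k-1)}+\alpha z^{(k)})/A_k.
\end{aligned}
$$
3. Refresh for the move from $x$ to $x^{(N)}$, and set $(x,z,A)\leftarrow(x^{(N)},z^{(N)},A^+)$.

The output is the last $x$. The minimization in step 2 splits into scalar problems that involve only stored slopes. Hence the model is coordinate-wise and gradient-only.

**Theorem 2.** *Let $P=\lceil12Mb\rceil$. On every problem in $\mathcal P(L,G,R,\Delta)$, in every dimension, the model outputs an $\varepsilon$-solution using at most*
$$
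3\sqrt{LR^2/\varepsilon}+P\ \text{ gradient calls}\qquad\text{and}\qquad 14+\frac{4B}{\ln M}+8P\ \text{ subgradient calls}.
$$

*Proof.* See Sec. 8.9. ∎

A larger $M$ shortens the initial probing but requires more phases. Balancing the two gives the main result.

**Corollary 1.** *Under the hypotheses of Theorem 1, the optimal number of calls to $r$ is $\Theta(B/\ln(1+B/b))$. This holds for subgradient calls and for strong calls, and for deterministic models as well as randomized ones with success probability $1/2$. It is attained together with $O(\sqrt{LR^2/\varepsilon})$ gradient calls, which is optimal for deterministic models in sufficiently high dimension.*

**Corollary 2.** *Let $GR\ge2\varepsilon$, assume no bound on the initial gap, and count every call as an iteration. In sufficiently high dimension, the optimal iteration count of deterministic gradient-only models is*
$$
\Theta\big(\sqrt{LR^2/\varepsilon}+\ln(GR/\varepsilon)\big).
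$$

*Proof.* See Sec. 8.10 for both corollaries. ∎

Starting from gap $GR$ costs $\Theta(B)$ evaluations of $r$, while starting from gap $2\varepsilon$ costs $\Theta(B/\ln B)$. At fixed $G$ and $R$, even a nearly optimal learned initialization saves only a factor of order $\ln\ln(GR/\varepsilon)$.

## 6. Comparison with Baselines

We compare proved guarantees and report no experiments. Write $K_\varepsilon=\sqrt{LR^2/\varepsilon}$, assume $\Delta\le GR\le LR^2$, and omit constants.

| Method | Access to $r$ | Gradient calls | Calls to $r$ |
|---|---|---|---|
| InD guarantee of [17] | proximal | $K_\varepsilon^2$ | $K_\varepsilon^2$ |
| FISTA [3] | proximal | $K_\varepsilon$ | $K_\varepsilon$ |
| FISTA with bisection, via [16] | subgradient | $K_\varepsilon$ | $K_\varepsilon$ times a logarithm |
| Gradient sliding [11] | subgradient | $K_\varepsilon$ | $K_\varepsilon+(GR/\varepsilon)^2$ |
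| **Corollary 1** | subgradient | $K_\varepsilon$ | $B/\ln(1+B/b)$ |
| **Lower bound, Theorem 1** | strong | unrestricted | $B/\ln(1+B/b)$ |

FISTA and gradient sliding also apply to nonseparable $r$. Our improvement cannot extend that far, since general Lipschitz convex functions require $\Omega((GR/\varepsilon)^2)$ subgradient calls in high dimension [14].

## 7. Conclusion

The gradient-only principle of [17] extends to separable regularizers without their proximal operator, and it is compatible with the accelerated rate. An unseen regularizer still has a cost that training cannot remove. Theorems 1 and 2 determine that cost up to constants.

The results have some limits. The hard regularizer has many kinks per coordinate, so Theorem 1 does not apply to a model that is promised an $\ell_1$ penalty. Our model is constructed by hand, and its update maps lie outside the bounded-Jacobian class of [12, 17]. It also needs $\nabla f$ and the subgradient of $r$ separately. We do not know the optimal count when only their sum is observed.

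# Supplementary Material

## 8. Proofs

### 8.1. Preliminary: Existence of the Codes

We use the Gilbert–Varshamov argument. The length $e=s+N$ is even, and $e\ge42$. Choose a uniformly random subspace of $\mathbb F_2^{e}$ of dimension $e/2$. Its dual has the same distribution.

A fixed nonzero vector lies in such a subspace with probability at most $2^{-e/2}$. There are at most $2^{0.47e}$ vectors of weight at most $e/10$. Since $2\cdot2^{-0.03e}<1$, some code and its dual both have minimum weight greater than $e/10$.

By (2), $s\le N/20$. Distinct codewords therefore differ in more than $e/10-s\ge N/20$ body positions, which is (C1).

The restriction of a uniform codeword to at most $e/10$ positions is uniform, since otherwise a nonzero dual word would be supported there. As $s+N/20\le e/10$, this gives (C2). ∎

### 8.2. Proof of Lemma 1

Fix a coordinate and write $t_l=t_{j,l}$. For either bit, $r_i$ agrees with the parabola at the endpoints of cell $l$. Its slopes on that cell are nondecreasing and lie in $[t_l,t_{l+1}]$. Hence $r_i$ is convex and nonnegative, $r_i(0)=0$, and $t_l\in\partial r_i(t_l)$ for every $l$.

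All slopes lie in $[0,t_J]$. The squared Lipschitz constant of $r$ is thus at most $\sum_jn_0t_{j,J}^2=G_0^2$.

The value and subdifferential at $x_i$ depend only on the cells that contain $x_i$, of which there are at most two.

The map $\operatorname{prox}_{\nu r_i}$ is nondecreasing and sends $(1+\nu)t_l$ to $t_l$. If $x_i/(1+\nu)$ lies in cell $l$, the proximal point therefore lies in cell $l$ and is found by minimizing over that cell. The same argument applies to the two outer half-lines, which store no bits. So the proximal answer reads at most one more cell. ∎

### 8.3. Proof of Lemma 2

Consider a coordinate of a node on the path, whose cell is $[t,t+2h]$.

- For bit $1$, $x_i^\omega=t+h$ is the point where the tangents meet. There $r_i=t^2/2+th$, and $t$ is a subgradient.
- For bit $0$, $x_i^\omega=t$. There $r_i=t^2/2$, and the chord slope $t+h$ is a subgradient.

In all other coordinates, $x_i^\omega=0$ and $0\in\partial r_i(0)$. Thus $r(x^\omega)=-\phi_\omega$ and $a+q\in\partial r(x^\omega)$. This proves the first claim.

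Since $\langle p,q\rangle=0$,
$$
\ell_\omega(x)=\langle a+q,x\rangle-\tfrac12\|a\|^2-\langle a,q\rangle .
$$
For another path $\omega'$ with vectors $a',p',q'$, expansion gives
$$
\phi_{\omega'}+\ell_\omega(x^{\omega'})=\langle p',q\rangle-\langle a'-a,\,p'-q\rangle-\tfrac12\|a'-a\|^2. \tag{7}
$$
Exactly half of the bits of each node equal $1$. By (2), the restrictions of $a$, $p$ and $q$ to stage $i$ have norms $\eta\sigma_i$, $\sigma_i/\sqrt2$ and $\sigma_i/\sqrt2$. Let $j$ be the first stage with $c_j'\ne c_j$. We evaluate (7) stage by stage.

*Stages before $j$.* These contribute zero.

*Stage $j$.* Both paths visit the same node $(l,S)$, so $a'=a$ on this stage. Each position at which the bodies differ gives exactly one cell, in the body or its complement, with bit $1$ for $\omega'$ and bit $0$ for $\omega$. By (C1) and (2), the contribution is at least $(|S|/40)h_{j,l}^2=\gamma\sigma_j^2$.

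*Stages $i>j$.* All the vectors are nonnegative. Hence, on stage $i$, we have $\langle p',q\rangle\ge0$, $\|a'-a\|\le\sqrt2\eta\sigma_i$ and $\|p'-q\|\le\sigma_i$. The contribution is at least $-(\sqrt2\eta+\eta^2)\sigma_i^2\ge-2\eta\sigma_i^2$.

By (1), the total is at least $\gamma\sigma_j^2-2\eta m(\sigma_j^2-1)\ge\gamma$.

For the extra index $\circ$, (1) gives
$$
\ell_\omega(0)=-\tfrac12(\eta^2+\eta)W\ge-\eta W\ge-\gamma(e^{b/4}-1).
$$
Therefore $\phi_\circ+\ell_\omega(0)\ge\gamma$. ∎

### 8.4. Proof of Lemma 3

The function (3) is the Moreau envelope of the lower convex hull of the finitely many points $(x^\omega,\phi_\omega)$. It is therefore convex and $L_0$-smooth. Its gradient is $L_0(x-y)$, where $y=\sum_{\omega'}\lambda_{\omega'}(x)x^{\omega'}$.

Let $r$ have path $\omega$. Using $r(x)\ge\ell_\omega(y)+\langle a+q,x-y\rangle$, Lemma 2 and $\|a+q\|\le G_0$, we obtain
$$
\begin{aligned}
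F(x)&\ge\sum_{\omega'}\lambda_{\omega'}(x)\big[\phi_{\omega'}+\ell_\omega(x^{\omega'})\big]+\langle a+q,x-y\rangle+\frac{L_0}2\|x-y\|^2\\
&\ge\gamma\big(1-\lambda_\omega(x)\big)-\frac{\gamma}{10}.
\end{aligned}
$$
Also $F(x^\omega)\le\phi_\omega+r(x^\omega)=0$. Hence $-\gamma/10\le F^*\le0$. An $\varepsilon_0$-solution has $F(x)\le4\gamma/5$, which forces $\lambda_\omega(x)\ge1/10$.

Next, $F(0)\le\phi_\circ$. Since $e^{3b/4}\ge2^{3/4}>11/8$,
$$
F(0)-F^*\le\tfrac{11}{10}\gamma e^{b/4}=\tfrac{11}{8}\varepsilon_0e^{b/4}\le\varepsilon_0e^b .
$$

Finally, $f$ is coercive and $r\ge0$, so a minimizer $x^*$ exists. It satisfies $\|\nabla f(x^*)\|\le G_0$, so it lies within $G_0/L_0\le1$ of the convex hull of the points $x^{\omega'}$. Each of these has norm at most $(\eta+1/\sqrt2)\sqrt W\le\sqrt W$. Thus $\|x^*\|\le\sqrt W+1\le R_0$. ∎

### 8.5. Proof of Lemma 4

Let the *view* consist of all bits read and all codewords disclosed. By Lemma 1, it determines all answers received. The event that a given view occurs is an intersection of conditions on individual codewords. Given the view, the codewords are therefore independent, and each is uniform among those consistent with it.

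At most $|S|/40=N/20$ body bits of a closed node are known. By (C2), its secret is conditionally uniform.

Suppose the depth is $j-1<J$. The view determines $j$ and $v_j$, because $c_1,\dots,c_{j-1}$ have been disclosed. The secret of $c_j$ is conditionally uniform on $2^s$ values. This proves the second claim.

The view also determines the next call, and hence the set $O$ of nodes that will be open after it. After $T\le J/240$ calls, at most $3Tn_0$ cells of any stage have been read. Each cell belongs to one node, so the open nodes of a stage satisfy $\sum|S|\le120Tn_0$. In each stage, a uniform address therefore selects a node of $O$ with probability at most $120T/J\le1/2$.

Now condition also on the codewords of all nodes other than $v_j$. The keys of $c_j$ remain independent and uniform. For $i>j$, the address $\pi_i$ equals $\mathrm{key}_i(c_j)$ plus a function of $\mathrm{key}_{j+1}(c_j),\dots,\mathrm{key}_{i-1}(c_j)$. Hence $\pi_{j+1},\dots,\pi_J$ are independent and uniform.

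The depth can increase by more than $t$ only if $v_{j+1},\dots,v_{j+t}$ all lie in $O$. This has probability at most $2^{-t}$. The expected increase is at most $\sum_{t\ge0}2^{-t}=2$. ∎

### 8.6. Proof of Theorem 1

By conditioning on its random seed, we may assume that the model is deterministic. Suppose it makes $T\le J/240$ strong calls. By Lemma 4 and Markov's inequality, the final depth equals $J$ with probability at most $2T/J\le1/120$.

The output $x$ is determined by the view, and at most ten paths satisfy $\lambda_\omega(x)\ge1/10$. By Lemmas 3 and 4, the probability of an $\varepsilon_0$-solution is at most
$$
\tfrac1{120}+10\cdot2^{-s}\le\tfrac1{100}
$$
for large $B$.

It remains to check the parameters. We have $M^{2J}\le e^{B/8}$. By (1), for large $B$,
$$
\frac{G_0R_0}{\varepsilon_0}\le\frac{L_0R_0^2}{\varepsilon_0}\le40000\,M^{2J}W^2\le40000\,B^2e^{5B/8}\le e^B .
$$
Replace $f$ by $x\mapsto(\varepsilon/\varepsilon_0)f(R_0x/R)$, and rescale $r$ in the same way. Strong calls to the old and new regularizers simulate each other.

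The new problem has a minimizer within distance $R$ and initial gap at most $e^b\varepsilon=\Delta$. Its Lipschitz constant is at most $e^B\varepsilon/R=G$. Its smoothness constant is at most $e^B\varepsilon/R^2=G/R\le L$.

The dimension used is $Jn_0=40J^2kM^{2J-2}$, which is at most $e^B\le n$ for large $B$. We add unused coordinates to reach $n$.

Finally, $M\le1300B/b\le(1+B/b)^{12}$, so
$$
\frac J{240}\ge\frac{B}{7680\ln M}\ge10^{-5}\frac{B}{\ln(1+B/b)}. \qquad\blacksquare
$$

### 8.7. Proof of Lemma 5

Freshness gives
$$
x_i+h/2\le c_{i,h}+h\le x_i+3h/2,
$$
and the symmetric bounds hold on the left. Since $M\ge4$, the probe points move outward as $h$ increases. The slopes of $u_i$ are therefore nondecreasing, and $u$ is convex.

Assume $w_i\ge x_i$; the other case is symmetric. Let $0<t\le w_i-x_i$. The slope of $u_i$ at $x_i+t$ is at least $g_i(x_i+\theta t)$, and hence at least $g_i(x_i+\tau t)$. Multiplying by $\tau$, integrating in $t$ and summing over $i$ gives (4).

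For (5), we bound the excess of this slope over $g_i(x_i+t)$ in three ranges.

- If $2\theta t\le\delta_i$, the radius used is $\delta_i$. The excess is at most $g_i(x_i+2\delta_i)-g_i(x_i-2\delta_i)$. This range has length at most $\delta_i/(2\theta)$.
- If $\delta_i<2\theta t\le H_i$, the radius used satisfies $h<2M\theta t=2t/3$. The probe point lies to the left of $x_i+t$, so the excess is nonpositive.
- If $2\theta t>H_i$, the excess is at most $G_i\le2\theta tG_i/H_i\le\varepsilon t/(24R^2)$, since $\theta\le1/12$.

Integrating and summing gives (5). ∎

### 8.8. Proof of Lemma 6

Write $\delta_i^+$ for the new bottom radius.

*Number of calls.* If $\delta_i^+=H_i$, only one radius is active. Otherwise $\delta_i^+>\rho_i/(4M)$, and step 2 probes powers of $M$ in $(\rho_i/(4M),4\rho_i]$. There are at most three of them, because $16M\le M^3$.

Let $h_0$ be the least power of $M$ above $4\rho_i$. All marks of radii $h\ge h_0$ are multiples of $h_0/4$, and $h_0/4>\xi_i$. So at most one such mark lies in $(o_i,o_i+\xi_i]$. Since $M$ is a power of two, a number is a mark of at most one radius. Step 3 therefore probes at most one radius. Four radii per coordinate cost eight calls.

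*Freshness.* We claim that, after each refresh, the odometer has passed no mark of an active radius since that radius was last probed. Radii $h\le4\rho_i$ have just been probed. Larger active radii exceed $\delta_i$, so they were active before, and step 3 preserves the claim for them.

Consecutive marks of $h$ are $h/2$ apart. The center has thus traveled less than $h/2$ since $h$ was last probed.

*Inequality (6).* We have $D=\sum_iD_i$, where
$$
D_i=\int_0^{\xi_i}\big[g_i(x_i^++t)-g_i(x_i^+-t)\big]\,dt\ \ge\ \frac{\xi_i}2\big[g_i(x_i^++\xi_i/2)-g_i(x_i^+-\xi_i/2)\big]\ \ge\ 0 .
$$
If $\xi_i>\delta_i$, then $\delta_i^+\le\xi_i/4$. The $i$-th term of $U^+$ is then at most $D_i/2$.

If $\xi_i\le\delta_i$, then $\delta_i^+\le\delta_i/4$, and the interval $[x_i^+-2\delta_i^+,x_i^++2\delta_i^+]$ lies inside $[x_i-2\delta_i,x_i+2\delta_i]$. The $i$-th term of $U^+$ is then at most a quarter of the $i$-th term of $U$.

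Summing over $i$ proves (6). ∎

### 8.9. Proof of Theorem 2

All points $x^{(k)}$ and $z^{(k)}$ lie in $X$, and so does $x^*$. Since $\theta\le1/12$, every phase has $A^+\le\frac{24}{23}A\le\frac{48}{23}R^2/\varepsilon$.

**One step.** Let $f_k$ be the linearization of $f$ at $y^{(k)}$, so that $f_k\le f$. We have $x^{(k)}-y^{(k)}=\alpha(z^{(k)}-z^{(k-1)})/A_k$ and $L\alpha^2\le A\le A_k$. Smoothness gives
$$
A_kf(x^{(k)})\le A_{k-1}f(x^{(k-1)})+\alpha f_k(z^{(k)})+\tfrac12\|z^{(k)}-z^{(k-1)}\|^2 .
$$
The point $z^{(k)}$ minimizes the $1$-strongly convex function $\alpha f_k+\alpha u+\frac12\|\cdot-z^{(k-1)}\|^2$ over $X$. Comparing it with $x^*$ yields
$$
\begin{aligned}
&A_kf(x^{(k)})+\alpha u(z^{(k)})+\tfrac12\|z^{(k)}-x^*\|^2\\
&\qquad\le A_{k-1}f(x^{(k-1)})+\alpha\big[f(x^*)+u(x^*)\big]+\tfrac12\|z^{(k-1)}-x^*\|^2 .
\end{aligned}\tag{8}
$$

**One phase.** Define
$$
\Phi=A\big[F(x)-F^*+U\big]+\tfrac12\|z-x^*\|^2 .
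$$
We show by induction that, at every phase boundary,
$$
\|x-x^*\|\le2R,\qquad \Phi\le\tfrac74R^2+\tfrac{1}{12}A\varepsilon\le2R^2. \tag{9}
$$
Initially $U\le\sum_i\delta_iG_i\le\Delta/4$, so (9) holds.

Assume (9) at the start of a phase. Let $\bar z_k$ be the average of $z^{(1)},\dots,z^{(k)}$, and let $\tau_k=k\alpha/A_k$. Then
$$
x^{(k)}=x+\tau_k(\bar z_k-x),\qquad \tau_k\le\tau_N=\theta/2 .
$$
By (5) and (9),
$$
u(x^*)\le r(x^*)-r(x)+\frac U{2\theta}+\frac\varepsilon{12}.
$$
Sum (8) over the first $k$ steps, use the convexity of $u$, and add $A_k[r(x)-F^*]$ to both sides. Since $k\alpha/(2\theta)\le A_k/4\le A/2$, we obtain
$$
A_k\big[f(x^{(k)})+r(x)+\tau_ku(\bar z_k)-F^*\big]+\tfrac12\|z^{(k)}-x^*\|^2\le\Phi-\frac{AU}2+\frac{k\alpha\varepsilon}{12}. \tag{10}
$$
By (4), the bracket is at least $F(x^{(k)})-F^*\ge0$. The right side is at most $\frac74R^2+\frac1{12}A_k\varepsilon\le2R^2$. Thus $\|z^{(k)}-x^*\|\le2R$ for all $k$. The new center $x^+=x^{(N)}$ is a convex combination of $x$ and these points, so $\|x^+-x^*\|\le2R$.

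Next, $2x^+-x=x+\theta(\bar z_N-x)$ lies in $X$. Applying (4) with $\tau=\theta$, and then (6), gives
$$
r(x)+\tfrac\theta2u(\bar z_N)\ \ge\ \tfrac12\big[r(x)+r(2x^+-x)\big]\ =\ r(x^+)+\tfrac D2\ \ge\ r(x^+)+U^+-\tfrac U4 .
$$
Substituting this into (10) with $k=N$,
$$
\Phi^+\le\Phi-\frac{AU}{2}+\frac{A^+U}{4}+\frac{(A^+-A)\varepsilon}{12}\le\Phi+\frac{(A^+-A)\varepsilon}{12}.
$$
This completes the induction. At termination, $F(x)-F^*\le2R^2/A\le\varepsilon$.

**Counting calls.** Each phase multiplies $A$ by at least $e^{\theta/2}$. The number of phases is therefore at most $\lceil6M(b+\ln2)\rceil\le P$.

A phase makes
$$
N\le1+\big(1+\sqrt{24/23}\big)\sqrt L\,\big(\sqrt{A^+}-\sqrt A\big)
$$
gradient calls. The sum telescopes, and $(1+\sqrt{24/23})\sqrt{48/23}<3$. This gives the gradient count.

Initially $H_i/\delta_i\le\max\{1,\,64M^2G^2R^2/(\varepsilon\Delta)\}\le M^5e^{2B}$. Each coordinate thus starts with at most $6+2B/\ln M$ active radii. Measuring the $G_i$ and probing these radii takes at most $14+4B/\ln M$ subgradient calls. By Lemma 6, each phase adds at most eight. ∎

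### 8.10. Proof of Corollaries 1 and 2

**The classical gradient bound.** We recall the chain quadratic with a weak first link; compare [5]. Let $r=0$, and suppose $N=\lfloor\sqrt{LR^2/(32\varepsilon)}\rfloor\ge1$. Set
$$
f(x)=\frac L8\Big[\frac{(x_1-R/\sqrt N)^2}{2N}+\sum_{i<N}(x_i-x_{i+1})^2\Big].
$$
This function is convex and $L$-smooth. Its minimum is $0$, attained at distance $R$, and $f(0)=LR^2/(16N^2)\ge2\varepsilon$. Scale it down so that $f(0)=2\varepsilon$.

By the Cauchy–Schwarz inequality, $x_N=0$ implies $f(x)\ge\frac{2N}{3N-1}f(0)>\varepsilon$. Each gradient call exposes at most one new coordinate. So a method that uses only exposed coordinates needs at least $N$ calls. The standard rotation argument [14; 4, Proposition 1] shows that any deterministic method behaves in this way on some isometric embedding of $f$ in a sufficiently high dimension.

**Corollary 1.** Put $\kappa=B/b\ge1$, and let $M$ be the least power of two with $M\ge\max\{4,\sqrt\kappa\}$. Then $M^4\ge1+\kappa$ and $M\le4\sqrt\kappa$. Since $\ln(1+\kappa)\le\sqrt\kappa$,
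$$
\frac{B}{\ln M}\le\frac{4B}{\ln(1+\kappa)},\qquad 1\le Mb\le\frac{4B}{\sqrt\kappa}\le\frac{4B}{\ln(1+\kappa)} .
$$
Theorem 2 now matches Theorem 1. Moreover $P=O(B)=O(\sqrt{LR^2/\varepsilon})$, because $GR\le LR^2$. The gradient count therefore matches the classical bound above.

**Corollary 2.** Optimality of $x^*$ gives $\|\nabla f(x^*)\|\le G$. Hence $\Delta=LR^2/2+2GR$ always bounds the initial gap. For this value,
$$
b\le2B+\ln(1+LR^2/\varepsilon)\le2B+\sqrt{LR^2/\varepsilon}.
$$
Theorem 2 with $M=4$ gives the upper bound.

For the lower bound, combine the gradient bound with bisection. Take $f=0$ and $r(x)=G|x_1-w|$, where $w\in[-R,R]$ is unknown. An adversary can answer each subgradient call so that at least half of the current open interval of candidates for $w$ survives. After $T$ calls, the worst-case error is at least $GR\,2^{-T}$. Thus $T\ge\log_2(GR/\varepsilon)$. ∎
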